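# Small Quadratic Programs with a Prescribed Reduced Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Ding reduce a non-convex QP to the minimization of a piecewise quadratic function $f$ of $k$ parameters. We ask how large the QP must be if $f$ is prescribed. Fix $k$, and let $g$ be continuous and piecewise quadratic on a triangulation of the unit cube with $\nu$ simplices. We construct a QP with real data for which $f=g$ exactly on the cube. It has $O(\sqrt\nu)$ variables and constraints for $k\le2$, $O(\sqrt\nu\log^6\nu)$ for $k=3$, and $O(\nu^{k/(k+1)})$ for every $k$. For $k\le3$ and every triangulation, almost every $g$ requires $\Omega(\sqrt\nu)$ constraints. On uniform grids the order $\sqrt\nu$ is exact for every $k$.

The main step derives the exact computation of a piecewise affine function from a point location procedure which may fail near finitely many hyperplanes. It also shows that the largest virtual extension complexity of a 3-polytope with $n$ vertices is $\Theta(\sqrt n)$, extending a recent result for polygons.

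**Key words:** Parametric quadratic programming, non-convex quadratic program, inverse problem, extended formulation, point location.

## 1. Introduction

Best and Ding (1997) study the problem

$$\text{QP}\qquad \min\{c'x+\tfrac12x'Cx+x'DQ'x\mid Ax\le b\},$$

in which $C$ is positive semi-definite and $D$ and $Q$ have $k$ columns. Fixing $D'x$ leaves the convex problem

$$\text{QP}(t)\qquad \min\{c'x+\tfrac12x'Cx+t'Q'x\mid Ax\le b,\ D'x=t\}.$$

We call its optimal value $f(t)$ the *reduced function*. Best and Ding observe that $f$ is piecewise quadratic, and they recover all isolated local minimizers of QP from the local minimizers of $f$. Any further structure in $f$ could be exploited by their method. We examine how much there can be by asking which functions occur as $f$ for a QP of a given size.

Let $T=[0,1]^k$, and let $\mathcal T$ be a triangulation of $T$ with $\nu\ge2$ simplices of dimension $k$. A function is *piecewise quadratic* (*piecewise affine*) on $\mathcal T$ if it is continuous and is a polynomial of degree at most two (one) on each simplex. A QP *realizes* $g$ if $f=g$ on $T$ and QP($t$) is infeasible for $t\notin T$. Constants in asymptotic notation depend on $k$ only.

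*Table 1.1. Constraints needed to realize a piecewise quadratic function $g$.*

| Parameters | Triangulation | Sufficient for every $g$ | Necessary for almost every $g$ |
|---|---|---|---|
| $k\le2$ | arbitrary | $O(\sqrt\nu)$ | $\Omega(\sqrt\nu)$ |
| $k=3$ | arbitrary | $O(\sqrt\nu\log^6\nu)$ | $\Omega(\sqrt\nu)$ |
| any $k$ | uniform grid | $O(\sqrt\nu)$ | $\Omega(\sqrt\nu)$ |
| any $k$ | arbitrary | $O(\nu^{k/(k+1)})$ | see Theorem 2.2 |

Table 1.1 summarizes the results. For example, with two parameters and $m$ constraints, $f$ can be any piecewise quadratic function on any triangulation with up to a constant times $m^2$ triangles, and the order $m^2$ is best possible. Neither convexity nor any condition on the shapes of the triangles is needed.

The closest earlier results concern piecewise affine functions. Black *et al.* (2026) prove that every $n$-gon is a Minkowski difference of two polygons with extended formulations of size $O(\sqrt n)$, and that this order is optimal. This is in essence the piecewise affine case of our problem with $k=1$. Daubechies *et al.* (2022) give a related two-level construction of ReLU networks in one variable. For exact representation by such networks on general triangulations in two or more variables, the best bounds known to us are linear in $\nu$; see He *et al.* (2020), Zanotti (2025) and Calegari (2025). With depth unrestricted, we reduce the number of gates to the upper bounds of Table 1.1. Hempel *et al.* (2015) treat a different inverse problem, in which the optimal solution is prescribed.

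Section 2 converts networks into quadratic programs and proves the lower bound. Section 3 reduces the construction of networks to point location. Section 4 solves the point location problems and assembles the final result.

## 2. The Relationship between Networks and QP(t)

The parameter of QP($t$) occurs in both the constraints and the objective. A small example shows what each occurrence contributes.

EXAMPLE 2.1. Take $C=0$, $D'x=(x_1,x_2)'$ and $Q'x=(x_4,x_4)'$ in the problem

$$\min\{x_3-x_4+(x_1+x_2)x_4\mid x_3\ge\pm(x_1-x_2),\ -1\le x_4\le1,\ (x_1,x_2)'\in T\}.$$

Then $f(t)=|t_1-t_2|-|t_1+t_2-1|$. The convex crease comes from the constraints and the concave crease from the objective.

Here each crease has its own constraints. To share constraints among creases we use networks. Write $a_+=\max(a,0)$. A *network* with $s$ *gates* and input $t$ is a sequence

$$y_i=a_i(t,y_1,\dots,y_{i-1})_+,\qquad i=1,\dots,s,$$

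with each $a_i$ affine. It *computes* every affine function of $t,y_1,\dots,y_s$. Thus linear combinations cost nothing, and a maximum or minimum of two computed functions costs one gate.

An *LP function* of size $s$ is a function which is finite on $T$ and has the form

$$p(t)=\min\{w'y\mid Gy\ge u+Ut\},\tag{2.1}$$

with at most $s$ variables and $s$ constraints. The next lemma is a version of Theorem 4.1 of Hertrich and Loho (2024).

LEMMA 2.1. *A function computed on $T$ with $s\ge1$ gates is the difference of two non-negative LP functions of size $O(s)$.*

*Proof.* Let $y(t)$ be the vector of gate values and let the function be $a_0(t,y(t))$. Let $L$ bound the absolute values of the coefficients of $y$ in $a_0,\dots,a_s$. Define $w_j=L+2L\sum_{i>j}w_i$ for $j=s,\dots,1$.

Suppose that $y_i\ge0$ and $y_i\ge a_i(t,y)$ for $i=1,\dots,s$, and put $\delta=y-y(t)$. Then $\delta_i\ge-L\sum_{j<i}|\delta_j|$, so $\delta_i\ge|\delta_i|-2L\sum_{j<i}|\delta_j|$. Hence

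$$w'\delta\ \ge\ L\sum_j|\delta_j|\ \ge\ |a_0(t,y)-a_0(t,y(t))|.$$

Therefore $y(t)$ minimizes both $w'y+a_0(t,y)$ and $w'y$ under these constraints. The difference of the two minima is the given function. Add a common constant to make both non-negative on $T$. Finally, replace the part of each objective which is affine in $t$ by a new variable bounded below by that part. □

LEMMA 2.2. *If the function $p$ in (2.1) is non-negative on $T$, then for $t\in T$*

$$p(t)^2=\min_{y,z}\{z^2\mid Gy\ge u+Ut,\ z\ge w'y\},$$

$$-p(t)^2=\min_{\lambda,z}\{z^2-2\lambda'(u+Ut)\mid \lambda\ge0,\ G'\lambda=zw\}.$$

*Proof.* The first identity is immediate. For the second, let $y$ be optimal in (2.1). Every feasible $(\lambda,z)$ satisfies $\lambda'(u+Ut)\le\lambda'Gy=zp(t)$. Its objective value is thus at least $z^2-2zp(t)\ge-p(t)^2$. Equality holds when $z=p(t)$ and $\lambda$ is $p(t)$ times an optimal dual solution of (2.1). □

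Let $\mathcal T'$ and $\mathcal T''$ denote the first and second barycentric subdivisions of $\mathcal T$. Both have $O(\nu)$ simplices.

THEOREM 2.1. *Suppose that every piecewise affine function on $\mathcal T''$ can be computed with $s\ge1$ gates. Then every piecewise quadratic function $g$ on $\mathcal T$ is realized by a QP with $O(s)$ variables and constraints.*

*Proof.* Label each vertex of $\mathcal T'$ by the dimension of the face of which it is the barycenter. A $k$-simplex of $\mathcal T'$ then has vertices $v_0,\dots,v_k$ with labels $0,\dots,k$. Let $\lambda_0(t),\dots,\lambda_k(t)$ be the corresponding barycentric coordinates. These are well defined and continuous on $T$. On each simplex,

$$g=\sum_{i,j}\beta(v_i,v_j)\lambda_i\lambda_j,\qquad \beta(u,v)=2g\Big(\frac{u+v}2\Big)-\frac{g(u)+g(v)}2.$$

Write the $(i,j)$ term as the product of $\beta(v_i,v_j)\min(\lambda_i,\lambda_j)$ and $\max(\lambda_i,\lambda_j)$. The first factor is continuous on $T$, because all simplices containing a point with $\lambda_i,\lambda_j>0$ have the same $v_i$ and $v_j$. Both factors are piecewise affine on $\mathcal T''$.

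Apply Lemma 2.1 to the factors, expand, and use $2p_1p_2=(p_1+p_2)^2-p_1^2-p_2^2$. This expresses $g$ as a linear combination of $O(1)$ squares of non-negative LP functions of size $O(s)$. Add the corresponding positive multiples of the programs in Lemma 2.2, giving each its own variables, and impose $t\in T$.

Let $x$ consist of $t$ and all these variables, and let $D'x=t$. The terms $z^2$ give a positive semi-definite diagonal matrix $C$. The terms $\lambda'Ut$ give $x'DQ'x$, and the remaining terms are linear. □

We turn to the lower bound, which is a parameter count in the spirit of Fiorini *et al.* (2012). Let $N$ be the total number of vertices and edges of $\mathcal T$. The piecewise quadratic functions on $\mathcal T$ form a space of dimension $N$, with the values at the vertices and edge midpoints as coordinates. "Almost every" refers to Lebesgue measure on this space.

THEOREM 2.2. *For almost every piecewise quadratic $g$ on $\mathcal T$, each QP realizing $g$ has at least $\sqrt{2N/3}-k-1$ inequalities. This holds even if arbitrarily many variables and equations are allowed.*

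*Proof.* Suppose that a QP with $m$ inequalities realizes $g$. Put $s=b-Ax$ and $p=m+k$. As $x$ ranges over the solutions of the equations, $(t,s)$ ranges over an affine subspace $\mathcal L$ of $\mathrm E^p$. Write $x=x_0(t,s)+Zw$, where $x_0$ is affine and the columns of $Z$ span the directions which preserve $t$, $s$ and the equations. The objective becomes

$$\psi(t,s)+w'l(t,s)+\tfrac12w'Z'CZw,$$

with $\psi$ quadratic and $l$ affine.

For feasible $(t,s)$ this is bounded below in $w$, since $f(t)$ is finite. Its minimum is $\Psi=\psi-\frac12l'(Z'CZ)^{\dagger}l$, where $\dagger$ denotes the pseudo-inverse. Hence

$$f(t)=\min\{\Psi(t,s)\mid (t,s)\in\mathcal L,\ s\ge0\}.$$

The quadratic $\Psi$ has $(p+1)(p+2)/2$ coefficients, and $p(p+1)$ numbers describe $\mathcal L$. The total is at most $\frac32(p+1)^2$.

The $N$ coordinates of $g$ are semi-algebraic functions of these numbers. Semi-algebraic maps do not increase dimension (Bochnak *et al.*, 1998, Section 2.8). So if $\frac32(p+1)^2<N$, the functions realized with $m$ inequalities form a null set. □

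## 3. From Point Location to Exact Computation

Number the $k$-simplices of $\mathcal T$ from $0$ to $\nu-1$. We say that $\mathcal T$ has a *locator of cost $\kappa$* if there is a finite set $\mathcal H$ of hyperplanes with the following property. For every $\epsilon>0$, some network with at most $\kappa$ gates outputs the number of a simplex containing $t$, for all $t\in T$ at distance at least $\epsilon$ from every member of $\mathcal H$. Nothing is required at other points.

We use three devices.

* The *step* $(a/\epsilon)_+-(a/\epsilon-1)_+$ equals $0$ for $a\le0$ and $1$ for $a\ge\epsilon$.
* The *switch* $(a-M(1-e))_+-(-a-M(1-e))_+$ equals $ea$ when $e\in\{0,1\}$ and $|a|\le M$.
* A network is *homogenized* by multiplying all its constant terms by a new input $\mu$. For $\mu>0$, its output at $(\mu,\mu x)$ is $\mu$ times the original output at $x$. Its output at the origin is zero.

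The first lemma is the usual row-and-column method of reading a table.

LEMMA 3.1. *Let $M_0,\dots,M_{S-1}$ be matrices of a common size $O(1)$, and let $X$ be a bounded set. Some network with $O(\sqrt S)$ gates maps $(n,x)$ to $M_nx$ for all integers $0\le n<S$ and all $x\in X$.*

*Proof.* Let $B=\lceil\sqrt S\,\rceil$ and pad the table with zero matrices. Using $O(B)$ steps, compute the indicators $e_0,\dots,e_{B-1}$ of the possible values of $\lfloor n/B\rfloor$. Compute likewise the indicators $\bar e_0,\dots,\bar e_{B-1}$ of the remainder $n-B\sum_i ie_i$. Then

$$M_nx=\sum_j\bar e_j\Big(\sum_iM_{iB+j}(e_ix)\Big),$$

and this takes $O(B)$ switches. □

LEMMA 3.2. *If $\mathcal T$ has a locator of cost $\kappa$, then $\mathcal T'$ has one of cost $\kappa+O(\sqrt\nu)$.*

*Proof.* Add to $\mathcal H$ all hyperplanes on which two barycentric coordinates of one simplex agree. After locating $t$, obtain its barycentric coordinates from Lemma 3.1 and compare them in pairs by steps. The outcomes and the simplex number encode an integer of size $O(\nu)$. A second table converts this into the number of the simplex of $\mathcal T'$. □

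Lu *et al.* (2021) remove thin exceptional regions in approximation problems by taking medians of shifted copies of a network. We borrow this idea, but it does not by itself give exact values. Near a vertex shared by many simplices, no shifted point need lie in the simplex containing $t$. We therefore find that simplex one vertex at a time, and magnify the remaining displacement before each search.

THEOREM 3.1. *If $\mathcal T$ has a locator of cost $\kappa$, then every piecewise affine function $h$ on $\mathcal T$ is computed exactly, on all of $T$, with $O(\kappa+\sqrt\nu)$ gates.*

*Proof.* Write $\hat t=(1,t)$, with coordinates numbered from zero, and let $\|\cdot\|$ be the 1-norm. Identify faces with their vertex sets. The *weight* of a vertex $v$ at $t$ is its barycentric coordinate in a simplex containing $t$, or zero if $v$ is not a vertex of that simplex. Weights are continuous on $T$. The vertices of positive weight form a face $K$, the *carrier* of $t$.

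For a face $F$, let $V_F$ be the span of $\{\hat v\mid v\in F\}$ and let $\pi_F$ be the orthogonal projection onto $V_F^\perp$. Let $b_F$ be the barycenter of $F$. Let $h_F$ be the linear function on $V_F$ with $h_F(\hat v)=h(v)$ for $v\in F$.

*Magnification.* Let $F$ be a proper subset of $K$, so that $r=\pi_F\hat t\ne0$. For a small constant $0<\eta\le\frac12$ put

$$z=\|r\|\,\hat b_F+\eta r\quad(F\ne\emptyset),\qquad z=r=\hat t\quad(F=\emptyset).\tag{3.1}$$

In both cases $z_0>0$ and $\|r\|\le(k+1)z_0$. Define $q$ by $z=z_0\hat q$. We claim that there are $\eta,\theta>0$, depending only on $\mathcal T$, such that $q\in T$ has carrier $K$ and, at $q$,

(i) every vertex of $F$ outweighs every vertex outside $F$ by at least $\theta$;

(ii) some vertex of $K\setminus F$ has weight at least $\theta$.

For $F=\emptyset$ any $\theta\le1/(k+1)$ will do. Otherwise, since $r\in V_K$, write $r/\|r\|=\sum_{v\in K}\gamma_v\hat v$. For $v\in K\setminus F$, the number $\gamma_v$ is the weight of $v$ at $t$ divided by $\|r\|$, so it is positive. Also $\sum_{v\in K\setminus F}\gamma_v\pi_F\hat v=r/\|r\|$ has norm one. As there are finitely many faces, a constant $\Gamma$ depending only on $\mathcal T$ satisfies

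$$|\gamma_v|\le\Gamma\quad(v\in K),\qquad \max_{v\in K\setminus F}\gamma_v\ge1/\Gamma.$$

Now $\hat q$ is $\hat b_F+\eta\sum\gamma_v\hat v$ multiplied by a factor between $2/3$ and $2$. For small $\eta$, its coefficients on $F$ are at least $\frac23(\frac1{k+1}-\eta\Gamma)$. Its coefficients on $K\setminus F$ lie in $(0,2\eta\Gamma]$, and one of them is at least $2\eta/(3\Gamma)$. This proves the claim.

Choose $0<\delta<1$ so that, for all $q,u\in T$, moving $q$ to $(1-\delta)q+\delta u$ changes every weight by less than $\theta/2$. By (i) and (ii), the $|F|+1$ heaviest vertices at the moved point consist of $F$ and one further vertex of $K$, however ties are broken.

*Shifts.* Take the locator for $\mathcal T'$ from Lemma 3.2, with hyperplane set $\mathcal H$. Put $J=2k(k+1)+1$, choose generic $u_1,\dots,u_J\in T$, and let $q^j=(1-\delta)q+\delta u_j$.

For any $q$, at most $k$ of the points $q^j$ lie on members of $\mathcal H$. Indeed, any $k+1$ normals, repetitions allowed, are linearly dependent. Eliminating $q$ from $k+1$ incidences thus leaves one of finitely many non-trivial affine conditions on the $u_j$, and a generic choice violates them all. By compactness there is an $\epsilon>0$ such that, for every $q\in T$, at most $k$ of the $q^j$ are within $\epsilon$ of a member of $\mathcal H$. Fix the locating network for this $\epsilon$.

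*Stages.* A simplex of $\mathcal T'$ orders the vertices of a simplex of $\mathcal T$ by weight. Hence, for $1\le i\le k+1$, Lemma 3.1 gives a network with $O(\kappa+\sqrt\nu)$ gates which does the following. It receives a point of $T$ at distance at least $\epsilon$ from $\mathcal H$ and a vector $r$ with $\|r\|\le k+1$. If $F^*$ is the set of the $i$ heaviest vertices at that point, it returns

$$r^*=\pi_{F^*}r,\qquad z^*=\|r^*\|\,\hat b_{F^*}+\eta r^*,\qquad h_{F^*}(r-r^*).\tag{3.2}$$

We call the last output the *increment*.

Homogenize this network. *Stage $i$ with shift $j$* takes a pair $(r,z)$ and applies the homogenized network to $r$ and

$$(1-\delta)z+\delta z_0\hat u_j=z_0\,(1,q^j),$$

with $\mu=z_0$. The expressions (3.2) are positively homogeneous in $r$. So if $(r,z)$ is as in (3.1) and $q^j$ is at distance at least $\epsilon$ from $\mathcal H$, the stage returns exactly (3.2) for the point $q^j$. This holds however small $r$ may be. If $r=z=0$, the stage returns zeros.

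*The median.* For each sequence $(j_1,\dots,j_{k+1})$ of shifts, connect stages $1,\dots,k+1$ in series, start with $r=z=\hat t$, and add the increments. Fix $t$. Call a sequence *good* if, at each stage with non-zero input, the shifted point is at distance at least $\epsilon$ from $\mathcal H$.

Along a good sequence the stages find faces $F_1\subset F_2\subset\cdots$ of $K$ with $|F_i|=i$. Since $\pi_{F_i}\pi_{F_{i-1}}=\pi_{F_i}$, stage $i$ returns $r_i=\pi_{F_i}\hat t$. Once $F_i=K$, both $r$ and $z$ vanish. With $r_0=\hat t$, the sum of the increments is

$$\sum_i h_K(r_{i-1}-r_i)=h_K(\hat t)=h(t).$$

If no earlier stage has failed, at most $k$ of the $J$ shifts fail at the next stage. The fraction of sequences which are not good is therefore at most $k(k+1)/J<\frac12$. So the median of the $J^{k+1}$ sums equals $h(t)$ for every $t\in T$. There are $O(1)$ sums, and sorting them takes $O(1)$ gates. □

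## 4. The Cases $k\le2$, $k=3$ and General $k$

It remains to construct locators. The first construction has two levels.

LEMMA 4.1. *Let $T$ be covered by $n_1$ polyhedra with disjoint interiors, each defined by $O(1)$ inequalities. Suppose that the interior of each meets the interiors of at most $n_2$ of the $k$-simplices of $\mathcal T$. Then $\mathcal T$ has a locator of cost $O(n_1+n_2)$.*

*Proof.* Let $\mathcal H$ contain the facet hyperplanes of all the polyhedra and simplices. Steps give the indicator $e_i$ of the $i$-th polyhedron, and switches give the vectors $e_i\hat t$. This takes $O(n_1)$ gates.

List the simplices met by each polyhedron. Pad the lists to length $n_2$ with dummies whose barycentric coordinates are declared to be $-1$. Consider the $j$-th simplex in the list of the polyhedron containing $t$. Its number and the barycentric coordinates of $t$ with respect to it are fixed linear functions of $e_1\hat t,\dots,e_{n_1}\hat t$. For each $j$, use $O(1)$ gates to test whether these coordinates are all positive and to switch the number accordingly. Add the results. □

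We need two results on cuttings. In both, $1\le\rho\le n$ and the cells may be unbounded.

**(C1)** Given $n$ disjoint segments in the plane, the plane can be divided into $O(\rho)$ triangles such that the interior of each meets at most $n/\rho$ of the segments (de Berg and Schwarzkopf, 1995).

**(C2)** Given $n$ hyperplanes in $\mathrm E^k$, the space can be divided into $O(\rho^k)$ simplices such that the interior of each meets at most $n/\rho$ of the hyperplanes (Chazelle and Friedman, 1990).

Within $T$, these statements extend to segments with common endpoints and to repeated hyperplanes. To see this, shorten the segments or translate the hyperplanes slightly, intersect the resulting cells with $T$, and triangulate them. Let the perturbation tend to zero along a subsequence on which all cells converge, and discard degenerate limits. An object meeting the interior of a limit cell has perturbations which meet the interiors of the approximating cells, so the bounds persist.

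If a cell meets the interior of a simplex $\sigma$, then either it lies in $\sigma$ or a facet of $\sigma$ meets its interior. Apply (C1) to the edges of $\mathcal T$ with $\rho=\sqrt\nu$. Apply (C2) to the facet hyperplanes of all simplices, counted with multiplicity, with $\rho=\nu^{1/(k+1)}$. Lemma 4.1 gives locators of cost

$$O(\sqrt\nu)\quad(k=2),\qquad O(\nu^{k/(k+1)})\quad(\text{every }k).\tag{4.1}$$

A *uniform grid* is a triangulation obtained by dividing $T$ into $n^k$ equal cubes and triangulating these without new vertices. Blocks of $\lceil\sqrt n\,\rceil^k$ cubes give it a locator of cost $O(\sqrt\nu)$.

For $k=3$ we use a longer search. A *search program* is a fixed list of instructions acting on a fixed number of integer registers. It has a read-only table whose entries are integers or non-constant affine functions of $t$. An instruction may add or subtract registers, load a constant or an integer entry, or branch on the sign of a register or of an entry evaluated at $t$. Entries are addressed by registers.

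LEMMA 4.2. *Suppose that a search program with $S$ table entries finds a simplex containing $t$ within $\tau$ instructions, for every $t\in T$ off the zero sets of its affine entries. Then $\mathcal T$ has a locator of cost $O(\tau\sqrt S)$.*

*Proof.* Let $\mathcal H$ consist of those zero sets. The registers and the instruction counter hold bounded integers. To advance the program once, evaluate every instruction by steps, switches and Lemma 3.1, with addresses clamped to the range of the table. Keep the result selected by the counter, leaving a halted program unchanged. This takes $O(\sqrt S)$ gates. Repeat it $\tau$ times. □

The next lemma adapts known data structures. The sweep is that of Preparata and Tamassia (1992), and the two trees are those of Goodrich and Tamassia (1998). The halving of the sequence of changes follows Eppstein (1994). We give a proof, with more logarithms than these authors need, to verify that affine tests suffice.

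LEMMA 4.3. *For $k=3$, the hypothesis of Lemma 4.2 holds with $S=O(\nu\log^2\nu)$ and $\tau=O(\log^5\nu)$.*

*Proof.* Enclose $T$ in the interior of a large tetrahedron. Add its four vertices one at a time, joining each to the boundary triangles visible from it. This extends $\mathcal T$ to a triangulation with $O(\nu)$ simplices and only four boundary triangles. Choose generic linear coordinates $t_1,t_2,t_3$. The $t_3$-values of the vertices determine $O(\nu)$ open slabs, and a binary search finds the slab $\omega$ containing $t$.

*Two trees.* The plane through $t$ on which $t_3$ is constant cuts the triangulation in a subdivision of a convex polygon. Call its vertices, edges and faces *nodes*, *arcs* and *regions*. Each is named after the edge, triangle or tetrahedron from which it comes. Draw $t_2$ upward. No arc is horizontal, and the polygon and each region are bounded by at most four arcs.

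By convexity, every node except the lowest has a downward arc. Let the leftmost such arc lead to its parent. Give the lowest node an artificial parent $*$, regarded as lying below $t$. This defines the *node tree*.

Each region $\sigma$ has two arcs at its top node; let $e(\sigma)$ be the right-hand one. The arcs $e(\sigma)$ are exactly the arcs outside the node tree. By planar duality they define a spanning tree on the regions and the exterior. Root this *region tree* at the exterior, also denoted by $*$. Its degrees are at most four.

Two descending paths start at the top of $\sigma$. One follows the node tree. The other takes $e(\sigma)$ and then follows the node tree. The cycle which they form encloses $\sigma$. Hence the parent of $\sigma$ lies across $e(\sigma)$, and the descendants of $\sigma$, itself included, are the regions between the two paths.

Arcs keep their directions as the plane moves. So the top node of $\sigma$, the arc $e(\sigma)$ and its ends change only when the plane passes a vertex of $\sigma$. The arc from a node to its parent comes from the same triangle as long as the node exists, and its lower end changes at most once. Thus every node or region has $O(1)$ changes over all slabs, and we store them all.

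Comparing the heights of $t$ and a node is an affine test, given by the plane through the corresponding edge parallel to the $t_1$-axis. Finding the side of an arc on which $t$ lies is also an affine test. We store these $O(\nu)$ functions. All data are kept in balanced search trees, so that one access takes $O(\log\nu)$ instructions.

*Levels.* Halve the sequence of slabs repeatedly to obtain a hierarchy of intervals. In either tree, call an element *busy* in an interval if its presence or its parent varies over that interval. The root always counts as busy. Each change lies within $O(\log\nu)$ intervals. So the number of busy elements, summed over all intervals, is $O(\nu\log\nu)$.

Let $I_1\supset\dots\supset I_L=\{\omega\}$ be the intervals containing $\omega$. Let $A_0$ consist of all elements and $A_l$ of those busy in $I_l$. Then $A_0\supset A_1\supset\dots\supset A_L=\{*\}$. For an element $u$ present in $\omega$, let $\mathrm{top}_l(u)$ be the first member of $A_l$ on the path from $u$ to the root, $u$ included. If $u\notin A_l$, the path from $u$ to $\mathrm{top}_l(u)$ is the same throughout $I_l$.

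*Searching a path of the node tree.* For each interval $I_l$ and each $u\in A_{l-1}\setminus A_l$ present in it, store $\mathrm{top}_l(u)$. Store also, for each $j$, the $2^j$-th next member of $A_{l-1}$ on the path from $u$ to $\mathrm{top}_l(u)$, if there is one. This takes $O(\nu\log^2\nu)$ entries.

Given a node $u$ above $t$, we find the last node above $t$ on its path as follows. Let $u_0$ be the parent of $u$. If $u_0$ is below $t$, stop. Otherwise compute $u_l=\mathrm{top}_l(u_{l-1})$ until the first $l$ for which $u_l$ is below $t$. Use the stored jumps to find the last member of $A_{l-1}$ above $t$ between $u_{l-1}$ and $u_l$. Repeat with this node as $u$.

The next member of $A_{l-1}$ after the new $u$ is below $t$. So the next round either stops or has a smaller $l$. There are $O(\log\nu)$ rounds, each with $O(\log\nu)$ accesses.

We can now test whether $t$ lies in a descendant of a given region $\sigma$. If the top of $\sigma$ is below $t$, it does not. Otherwise find the arc at the height of $t$ on each of the two paths, and check whether $t$ lies between these arcs. This *descendant test* takes $O(\log^3\nu)$ instructions.

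*Searching the region tree.* Let $\sigma^*$ be the region containing $t$. We know that $\mathrm{top}_L(\sigma^*)=*$, and we seek $\mathrm{top}_0(\sigma^*)=\sigma^*$. Suppose that $v=\mathrm{top}_l(\sigma^*)$ is known. The subtree $Y=\{u\mid\mathrm{top}_l(u)=v\}$ contains $\sigma^*$ and depends only on $I_l$ and $v$. Mark its elements which belong to $A_{l-1}$.

A tree of degree at most four with $n\ge2$ marked elements has an edge with at least $(n-1)/4$ of them on each side. One descendant test tells us which side contains $\sigma^*$. After $O(\log\nu)$ tests we reach a subtree $Y'$ containing $\sigma^*$ and exactly one marked element $u$. If $\sigma^*$ is a descendant of $u$, then $\mathrm{top}_{l-1}(\sigma^*)=u$. Otherwise it equals $\mathrm{top}_{l-1}$ of the root of $Y'$, which can be stored in advance.

This decision tree has size linear in the number of marked elements. All such trees together take $O(\nu\log\nu)$ entries. Descending through the $L$ levels uses $O(\log^2\nu)$ descendant tests, which gives the bound on $\tau$. □

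The pieces now combine to give our main result.

THEOREM 4.1. *Let $\mathcal T$ be a triangulation of $[0,1]^k$ with $\nu\ge2$ simplices, and put*

$$\kappa=\begin{cases}\sqrt\nu,&\text{if }k\le2\text{ or }\mathcal T\text{ is a uniform grid},\\ \sqrt\nu\,\log^6\nu,&\text{in the other cases with }k=3,\\ \nu^{k/(k+1)},&\text{otherwise.}\end{cases}$$

(a) *Every piecewise affine function on $\mathcal T$ is computed by a network with $O(\kappa)$ gates.*

(b) *Every piecewise quadratic function on $\mathcal T$ is realized by a QP with $O(\kappa)$ variables and constraints.*

(c) *If $k\le3$ or $\mathcal T$ is a uniform grid, then almost every piecewise quadratic function on $\mathcal T$ requires $\Omega(\sqrt\nu)$ inequalities.*

*Proof.* By (4.1), the block construction, and Lemmas 4.2 and 4.3, $\mathcal T$ has a locator of cost $O(\kappa)$. Theorem 3.1 gives (a). By two applications of Lemma 3.2, $\mathcal T''$ also has such a locator. Theorems 3.1 and 2.1 then give (b).

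For (c) we use Theorem 2.2, and need only show that $N=\Omega(\nu)$. A uniform grid has $\Omega(\nu)$ vertices. For $k\le2$ there are at least $\nu$ edges. For $k=3$, let $n_i$ be the number of $i$-dimensional faces. Then $n_2\ge2\nu$ and $n_0-n_1+n_2-\nu=1$, so again $n_1\ge\nu$. □

REMARK 4.1. By Theorems 2.1 and 2.3 of Best and Ding (1997), every local minimizer of $g$ on $T$ lifts to a local minimizer of the QP in (b), and every isolated local minimizer of that QP projects to an isolated local minimizer of $g$. We do not claim that QP($t$) has a unique solution, so the lifts need not be isolated. Our bounds count variables and constraints; the coefficients are real and may be large.

We finish with an application to polytopes. The *extension complexity* $\mathrm{xc}(P)$ is the least number of facets of a polytope which projects onto $P$. The *virtual extension complexity* $\mathrm{vxc}(P)$ is the least value of $\mathrm{xc}(P_1)+\mathrm{xc}(P_2)$ over polytopes with $P+P_1=P_2$. Theorem 4.1 of Hertrich and Loho (2024) gives $\mathrm{vxc}(P)=O(s)$ if the support function of $P$ is computed by a network with $s$ gates and no constant terms.

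COROLLARY 4.1. *Fix $d\ge3$, and let $P\subset\mathrm E^d$ be a $d$-polytope with $\varphi$ maximal chains of faces. Then $\mathrm{vxc}(P)$ is $O(\sqrt\varphi)$ for $d=3$, $O(\sqrt\varphi\log^6\varphi)$ for $d=4$, and $O(\varphi^{1-1/d})$ in general. The largest value of $\mathrm{vxc}(P)$ over 3-polytopes with $n$ vertices is $\Theta(\sqrt n)$.*

*Proof.* The support function $h_P$ is linear on each of the $\varphi$ cones of a barycentric subdivision of the normal fan. On a facet $\{c_i=\pm1\}$ of $[-1,1]^d$, it is therefore piecewise affine on a triangulation with $O(\varphi)$ simplices. Apply Theorem 4.1(a) with $k=d-1$, and homogenize with $\mu=\pm c_i$. This gives a function $H_{i,\pm}$ which equals $h_P$ on the cone over that facet.

Any $c$ is within distance $\|c\|_\infty\mp c_i$ of this cone, and $H_{i,\pm}-h_P$ is Lipschitz. Hence, for large $M$,

$$h_P(c)=\max_{i,\pm}\big\{H_{i,\pm}(c)-M(\|c\|_\infty\mp c_i)\big\}.$$

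The upper bounds follow.

A 3-polytope with $n$ vertices has $\varphi\le12n$. For the lower bound, Theorem 1.3 of Black *et al.* (2026) provides $(n-1)$-gons with virtual extension complexity $\Omega(\sqrt n)$. Take a pyramid over such a polygon. The relation $P+P_1=P_2$ passes to the faces exposed by a common direction, and passing to a face does not increase $\mathrm{xc}$. □

## 5. Conclusions

Every piecewise quadratic function on a triangulated cube is the reduced function of a QP of the form studied by Best and Ding. For fixed $k$, the number of constraints needed is sublinear in the number $\nu$ of simplices. For $k\le2$, and for uniform grids in any dimension, its worst-case order is exactly $\sqrt\nu$. For $k=3$ the same holds up to a power of $\log\nu$.

For arbitrary triangulations with $k\ge4$, we have shown only that the worst-case exponent lies between $1/2$ and $k/(k+1)$. By Theorem 3.1, any cheaper locator would improve the upper bound.
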